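# Gains from Misreporting in the Exchange Economy of Multiple-Input Single-Output Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Links in a multiple-input single-output interference channel can be coordinated by a market in which they trade reductions of interference. The Walrasian equilibrium of this market is computed from information that the links themselves report. We ask how much a link can gain by reporting falsely. We assume that interference rights are fixed before the reports, that agreed interference limits are enforced, and that the market clears within an admissible price range. For two links, this is the range used by Mochaourab and Jorswieck. Under these assumptions, no link can increase its signal to interference plus noise ratio by more than a factor of four, and no coalition can do so for all of its members. The bound holds for any number of links and antennas and at any noise level. For two links, the exact worst case is 25/16. For three links it exceeds 2.17, and its exact value remains open. In contrast, the two-user Nash bargaining and Kalai-Smorodinsky solutions admit worst-case gains that grow at least as the square root of the interference to noise ratio. No two-user rule that always selects a point in the core has a worst case below 16/13.

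## I. Introduction

Several transmitters with multiple antennas share a frequency band, and each serves one single-antenna receiver. In this multiple-input single-output (MISO) interference channel (IFC), a selfish transmitter chooses maximum ratio transmission (MRT). The resulting Nash equilibrium is in general inefficient [2].

A coordination mechanism can improve all links, but it needs channel information that only the links possess. A link that cooperates only when cooperation pays can also be expected to misreport when misreporting pays. We first review the coordination mechanisms and then the known results on manipulation.

### A. Coordination with Truthful Links

In [3], the Pareto boundary of the MISO IFC is described through limits on the interference that each transmitter causes at each receiver. The Kalai-Smorodinsky (KS) bargaining solution is computed in [4].

In [1], Mochaourab and Jorswieck model two links as consumers in an exchange economy. Its Walrasian equilibrium lies in the core, i.e., it is Pareto optimal and dominates the Nash equilibrium. An arbitrator finds the prices either from reported channels, or from reported demands by bisection over an explicit price range. The equilibrium is compared there with the Nash bargaining solution (NBS) and the KS solution in terms of fairness and ease of calculation. These works take the channel information to be correct.

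### B. Manipulation of Markets

In [5], Hurwicz shows that efficiency, individual rationality and truthful reporting are incompatible for general preferences, already with two consumers and two goods. Under regularity conditions, the gain from misreporting vanishes in large economies [6].

The worst-case multiplicative gain is called the *incentive ratio* [7]. In Fisher markets, where budgets are fixed amounts of money, it is at most two for Leontief, linear and weak gross substitutes utilities [7]–[9]. In exchange economies, the budgets depend on the prices. There, the ratio is unbounded for linear, Leontief and Cobb-Douglas utilities, and the bound known for a restricted Cobb-Douglas class grows with the number of goods [10]. None of these results gives a bound for the MISO economy, and we know of no earlier study of its incentive ratio.

We show that this economy has an incentive ratio of at most four, regardless of its size, provided that the rights are fixed and enforced and the prices are admissible. For the two-user market of [1], we determine the ratio exactly. Among the three core solutions compared in [1], only the Walrasian equilibrium turns out to have a bounded ratio. The price range of [1], introduced there to keep the demands feasible, is essential for this property.

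*Outline:* Section II defines the market and its manipulations. Section III treats the Walrasian equilibrium, and Section IV treats other core solutions. Section V examines the assumptions, and Section VI concludes.

*Notations:* Vectors and matrices are boldface, $(\cdot)^H$ is the Hermitian transpose, and $\|\cdot\|$ is the Euclidean norm. Sums of interference terms run over pairs of distinct indices. Primed quantities belong to a manipulated outcome.

## II. Preliminaries

### A. System and Channel Model

There are $K\ge2$ links. The channel from transmitter $k$ to receiver $\ell$ is $\mathbf h_{k\ell}\in\mathbb C^N$, and the noise power at receiver $k$ is $\sigma_k^2>0$. With beamforming vectors $\|\mathbf w_k\|\le1$, the signal to interference plus noise ratio (SINR) of link $k$ is

$$\phi_k=\frac{|\mathbf h_{kk}^H\mathbf w_k|^2}{\sigma_k^2+\sum_j|\mathbf h_{jk}^H\mathbf w_j|^2}.$$

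Transmitter $k$ holds the *right* to cause interference power $e_{k\ell}\ge0$ at receiver $\ell$. Its strategy set is

$$\mathcal W_k=\{\mathbf w:\|\mathbf w\|\le1,\ |\mathbf h_{k\ell}^H\mathbf w|^2\le e_{k\ell}\text{ for all }\ell\ne k\}.$$

We assume that $\mathcal W_k$ contains a vector with $\mathbf h_{kk}^H\mathbf w\neq0$.

The main example is that of *Nash rights*, where $e_{k\ell}$ is the interference caused by MRT. These are the endowments in [1], and the receivers can measure them before coordination begins. Throughout, the rights do not depend on the reports.

### B. Competitive Market Model

We use one price $p_\ell>0$ for each receiver, as in markets for pollution licenses [11]. Transmitter $k$ agrees to a limit $x_{k\ell}\in[0,e_{k\ell}]$ and sells the difference $e_{k\ell}-x_{k\ell}$ to link $\ell$. Let

$$E_k=\sigma_k^2+\sum_je_{jk},\qquad J_k=\sigma_k^2+\sum_jx_{jk}$$

be the interference plus noise before and after trade. Prices and limits form a *settlement* if every link spends what it earns:

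$$p_k(E_k-J_k)=\sum_\ell p_\ell(e_{k\ell}-x_{k\ell}).\tag{1}$$

Define $\mu_k=p_kE_k-\sum_\ell p_\ell e_{k\ell}$. Then $\sum_k\mu_k=\sum_k\sigma_k^2p_k$, and (1) becomes

$$p_kJ_k=\mu_k+\sum_\ell p_\ell x_{k\ell}.\tag{2}$$

The prices are *admissible* if $\mu_k\ge0$ for all $k$.

Link $k$ is a *price taker* at a settlement if it uses a vector $\mathbf w_k\in\mathcal W_k$ with $|\mathbf h_{k\ell}^H\mathbf w_k|^2=x_{k\ell}$ and cannot afford an SINR above $\phi_k=|\mathbf h_{kk}^H\mathbf w_k|^2/J_k$. By (2), this means

$$p_k|\mathbf h_{kk}^H\mathbf v|^2\le\phi_k\Big(\mu_k+\sum_\ell p_\ell|\mathbf h_{k\ell}^H\mathbf v|^2\Big)\quad\text{for all }\mathbf v\in\mathcal W_k.\tag{3}$$

Condition (3) implies $\phi_k>0$, and the choice $\mathbf v=\mathbf 0$ gives $\mu_k\ge0$. A *Walrasian equilibrium* is a settlement at which all links are price takers. Its prices are therefore admissible.

For $K=2$ with Nash rights, this is the market of [1], with goods measured in received power. The two prices of [1] are $p_2\|\mathbf h_{12}\|^2$ and $p_1\|\mathbf h_{21}\|^2$. Admissibility is exactly the condition that their ratio lie in the range $[\underline\beta,\overline\beta]$ of [1, Theorem 3].

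**Proposition 1.** *If the directed graph of positive rights is strongly connected, a Walrasian equilibrium exists.*

*Proof:* A routine fixed point argument is included in Appendix A. ∎

### C. Manipulation and Incentive Ratio

A *manipulation* by a nonempty set $S$ of links consists of:

1. a settlement $(\mathbf p',\mathbf x')$ with admissible prices, at which every link outside $S$ is a price taker;
2. for each $k\in S$, a vector with $\|\mathbf w_k'\|\le1$ that respects the agreed limits on the true channels, i.e., $|\mathbf h_{k\ell}^H\mathbf w_k'|^2\le x_{k\ell}'$.

This definition covers both mechanisms of [1]. False channel reports lead to an equilibrium of the reported channels, whose prices are automatically admissible. False demands are covered whenever the price adjustment stays in the admissible range and clears the market. Such demands need not correspond to any channel.

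Members of $S$ may also help each other by causing less interference than agreed. For $k\in S$, we therefore let $J_k'$ be the actual interference plus noise. For $k\notin S$, we let it be the agreed value. In both cases, $\phi_k'=|\mathbf h_{kk}^H\mathbf w_k'|^2/J_k'$.

The *incentive ratio* $R_K$ is the supremum of $\phi_k'/\phi_k$, where $\phi_k$ comes from a Walrasian equilibrium and $\phi_k'$ from a manipulation by $S=\{k\}$. The supremum runs over all $N$, channels, noise powers and rights.

### D. Transmitters That Disturb a Single Receiver

Our examples use transmitters that interfere at one receiver $\ell$ only and hold the Nash right $e=e_{k\ell}>0$. We normalize $\|\mathbf h_{kk}\|=1$, which changes no demand and no SINR ratio. Such a transmitter is described by either of the parameters

$$\lambda=\frac{|\mathbf h_{k\ell}^H\mathbf h_{kk}|^2}{\|\mathbf h_{k\ell}\|^2}\in(0,1],\qquad\kappa=\sqrt{e(1-\lambda)}.$$

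Here, $\lambda$ is the MRT parameter of [1], and $\lambda=1$ corresponds to parallel channels. Every pair $(e,\lambda)$ can be realized with two antennas.

By [1, Lemma 1], the largest signal power with interference at most $\zeta^2\le e$ is $A(\zeta)^2/e$, where

$$A(\zeta)=\lambda\zeta+\kappa\sqrt{1-\lambda\zeta^2/e},\qquad\max(\zeta,\kappa)\le A(\zeta)\le\zeta+\kappa.\tag{4}$$

The function $A$ is strictly increasing on $[0,\sqrt e]$.

A price taker with $\kappa>0$ has $\nu:=\mu_k/p_\ell>0$, since zero forcing would otherwise violate (3). It maximizes $A(\zeta)^2/(\nu+\zeta^2)$. By [1, Theorem 3], the unique maximizer is

$$\zeta=\frac{\nu}{\sqrt{\lambda\nu^2/e+\kappa^2(\nu/e+1/\lambda)^2}}\le\frac\nu\kappa.\tag{5}$$

For fixed $\kappa>0$ and $e\to\infty$, we have $A(\zeta)\to\zeta+\kappa$, and the maximizer (5) tends to $\nu/\kappa$. Both limits are uniform on bounded sets.

We will repeatedly use the two-user *reference channel*

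$$\sigma_1^2=\sigma_2^2=1,\qquad e_{12}=e_{21}=\rho,\qquad\kappa_1=\tfrac32,\qquad\lambda_2=\tfrac12,\tag{6}$$

where the interference to noise ratio $\rho$ is large. Zero forcing costs link 1 almost all of its signal power and costs link 2 one half.

## III. Incentive Ratio of the Walrasian Equilibrium

### A. Any Number of Links

We first strengthen (3) to an inequality that is linear in the amplitudes of the alternative beamforming vector.

**Lemma 1.** *Let link $k$ be a price taker using $\mathbf w_k$, and let $\mathbf v\in\mathcal W_k$. Then*

$$p_kJ_k\frac{|\mathbf h_{kk}^H\mathbf v|}{|\mathbf h_{kk}^H\mathbf w_k|}\le\mu_k+\sum_\ell p_\ell\,|\mathbf h_{k\ell}^H\mathbf w_k|\,|\mathbf h_{k\ell}^H\mathbf v|.\tag{7}$$

*Proof:* Rotate the phases so that $a=\mathbf h_{kk}^H\mathbf w_k>0$ and $b=\mathbf h_{kk}^H\mathbf v\ge0$. Put $z_\ell=|\mathbf h_{k\ell}^H\mathbf w_k|$ and $y_\ell=|\mathbf h_{k\ell}^H\mathbf v|$. For $s\in[0,1]$, the vector $(1-s)\mathbf w_k+s\mathbf v$ belongs to $\mathcal W_k$. By (3) and the triangle inequality,

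$$p_k\big((1-s)a+sb\big)^2\le\phi_k\Big(\mu_k+\sum_\ell p_\ell\big((1-s)z_\ell+sy_\ell\big)^2\Big).$$

Equality holds at $s=0$ by (2). Comparing the derivatives there and using $\phi_k=a^2/J_k$ gives

$$p_kJ_k(b/a-1)\le\sum_\ell p_\ell z_\ell(y_\ell-z_\ell).$$

Adding (2) yields (7). ∎

**Theorem 1.** *Consider a Walrasian equilibrium and a manipulation by $S$, for the same channels and rights. Let*

$$r_k=\sqrt{\phi_k'/\phi_k},\qquad\omega_k=\sqrt{p_kJ_k\,p_k'J_k'}>0.$$

*Then*

$$\sum_{k\in S}\omega_k(r_k-2)+\sum_{k\notin S}\omega_k\Big(r_k+\frac1{r_k}-2\Big)\le0.\tag{8}$$

*In particular, $\phi_k'\le4\phi_k$ for at least one $k\in S$, and $R_K\le4$ for every $K$.*

*Proof:* Let $z_{k\ell}=|\mathbf h_{k\ell}^H\mathbf w_k|$ and $z_{k\ell}'=|\mathbf h_{k\ell}^H\mathbf w_k'|$. Define

$$c_{k\ell}=e_{k\ell}-z_{k\ell}z_{k\ell}',\qquad G_k=\sqrt{J_kJ_k'}.$$

Both outcomes respect the rights, so $0\le c_{k\ell}\le e_{k\ell}$. We estimate these quantities first at the transmitters and then at the receivers.

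Apply Lemma 1 at the equilibrium with $\mathbf v=\mathbf w_k'$. The left side of (7) is $p_kG_kr_k$, and the right side is $p_kE_k-\sum_\ell p_\ell c_{k\ell}$. Hence

$$\sum_\ell\frac{p_\ell}{p_k}c_{k\ell}\le E_k-G_kr_k\qquad\text{for all }k.\tag{9}$$

A link outside $S$ is also a price taker at the manipulated settlement. Lemma 1 with $\mathbf v=\mathbf w_k$ gives

$$\sum_\ell\frac{p_\ell'}{p_k'}c_{k\ell}\le E_k-\frac{G_k}{r_k}\qquad\text{for }k\notin S.\tag{10}$$

For a link in $S$, we use only $c_{k\ell}\le e_{k\ell}$ and $\mu_k'\ge0$:

$$\sum_\ell\frac{p_\ell'}{p_k'}c_{k\ell}\le E_k\qquad\text{for }k\in S.\tag{11}$$

At every receiver, $J_\ell'\ge\sigma_\ell^2+\sum_k(z_{k\ell}')^2$. The Cauchy-Schwarz inequality therefore gives

$$\sum_kc_{k\ell}=E_\ell-\Big(\sigma_\ell^2+\sum_kz_{k\ell}z_{k\ell}'\Big)\ge E_\ell-G_\ell.\tag{12}$$

We combine these bounds with the weights $q_k=\sqrt{p_kp_k'}$. Geometric averaging of prices is familiar from linear exchange economies [12]. By the inequality of arithmetic and geometric means,

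$$q_k\Big(\frac{p_\ell}{p_k}+\frac{p_\ell'}{p_k'}\Big)\ge2q_\ell.$$

Add (9) to (10) or (11), multiply by $q_k$, and sum over $k$. Since $c_{k\ell}\ge0$, we obtain

$$2\sum_\ell q_\ell\sum_kc_{k\ell}\le2\sum_kq_kE_k-\sum_k\omega_kr_k-\sum_{k\notin S}\frac{\omega_k}{r_k}.$$

By (12), the left side is at least $2\sum_kq_kE_k-2\sum_k\omega_k$. This proves (8). The second sum in (8) is nonnegative, so $r_k\le2$ for some $k\in S$. ∎

Thus, misreporting raises the rate $\log_2(1+\phi_k)$ of a link by at most two bits per channel use. The proof uses only that the strategy sets are convex and invariant under phase rotation. It therefore also applies under per-antenna power constraints.

### B. Two Links

With two links, a manipulator that obtains a better price must accept at least as much interference as before. This leads to the exact constant.

**Theorem 2.** *$R_2=25/16$. This value is approached with two antennas, Nash rights, and a false channel report.*

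*Proof:* Let $S=\{1\}$, and normalize $p_1=p_1'=1$. Write $z=|\mathbf h_{12}^H\mathbf w_1|$ and $z'=|\mathbf h_{12}^H\mathbf w_1'|$.

Suppose first that $p_2'\le p_2$. By (1),

$$J_1'=E_1-p_2'(e_{12}-x_{12}')\ge\mu_1+p_2x_{12}'\ge\mu_1+p_2(z')^2.$$

Then (3) gives $\phi_1'\le\phi_1$.

Suppose now that $p_2'>p_2$. Put $\tau=1/p_2$, $d=e_{21}-x_{21}$ and $a=|\mathbf h_{22}^H\mathbf w_2|$, and define the primed quantities likewise. Link 2 is a price taker in both outcomes, so (3) gives

$$(a')^2(E_2-\tau d)\le a^2(E_2-\tau d'),\qquad a^2(E_2-\tau'd')\le(a')^2(E_2-\tau'd).$$

The left sides are positive. Multiplying the two inequalities yields $(\tau-\tau')(d-d')\ge0$. Hence $d'\le d$, that is, $J_1'\ge J_1$. Moreover, admissibility and (2) give $J_1'\ge p_2'x_{12}'\ge p_2(z')^2$.

Let $t=z\sqrt{p_2/J_1}$, so that $\mu_1=(1-t^2)J_1\ge0$. By Lemma 1 and the two lower bounds on $J_1'$,

$$\sqrt{\frac{\phi_1'}{\phi_1}}\le\frac{\mu_1+p_2zz'}{\sqrt{J_1J_1'}}\le1-t^2+t\le\frac54.$$

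To show that the bound is tight, take the reference channel (6) and let link 1 report a fixed $\hat\kappa>0$. Consider any equilibrium of the reports, normalized by $p_1+p_2=2$, and write $\zeta_k^2=x_{k\ell}$. Then $\mu_1+\mu_2=2$ and $\mu_1=p_1+\rho(p_1-p_2)$. Hence $p_1,p_2\to1$ as $\rho\to\infty$.

Since $\kappa_2=\sqrt{\rho/2}$, (5) gives $\zeta_2\to0$ and thus $J_1\to1$. By (2) and (5), $\zeta_1$ tends to the positive root $\zeta$ of

$$\zeta^2+\hat\kappa\zeta=1.$$

On its true channel, link 1 then achieves an SINR of $\big((\zeta+3/2)^2+o(1)\big)/\rho$. The true report $\hat\kappa=3/2$ gives $\zeta=1/2$ and $\rho\phi_1\to4$. As $\hat\kappa\to0$, the root tends to one, and the corresponding limit tends to $25/4$. ∎

In this worst case, the link claims that its direct and cross channels are almost parallel, so that it could reduce interference only by lowering its power.

### C. Three Links

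With a third link, the inequality $J_1'\ge J_1$ can fail. A manipulator may then be allowed to cause more interference and at the same time receive less.

**Theorem 3.** *$R_3\ge(31/21)^2>2.17$. This value is approached with two antennas, Nash rights, and a false channel report.*

*Proof:* See Appendix B. ∎

Consequently, neither the constant 25/16 nor the constant two known from Fisher markets extends to three links.

## IV. Incentive Ratio of Other Core Solutions

In this section, $K=2$, the noise powers are one, and the Nash rights are $e_{12}=e_{21}=\rho$. Each link reports a parameter $\lambda_k\in(0,1]$. Interference limits $\zeta_1^2,\zeta_2^2\in[0,\rho]$ yield

$$\phi_k=\frac{A_k(\zeta_k)^2}{\rho(1+\zeta_\ell^2)},\qquad\ell\ne k,$$

and the SINR in Nash equilibrium is $\phi_0=1/(1+\rho)$.

A *core rule* selects limits whose SINR pair, computed from the reports, is Pareto optimal and at least $(\phi_0,\phi_0)$. Its incentive ratio at $\rho$ is the supremum, over true parameters and false reports, of the factor by which one link can raise its true SINR. The NBS maximizes $(\phi_1-\phi_0)(\phi_2-\phi_0)$ over the core. The KS solution gives both links the same fraction of their largest gains in the core.

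Following the idea of [5], we consider a report that secures a favorable outcome under every core rule.

**Lemma 2.** *If link $k$ reports $\lambda_k=1$ and link $\ell$ reports $\kappa_\ell>0$, every core rule gives*

$$\zeta_k^2\ge\frac{\rho}{1+\rho}(1+\zeta_\ell^2),\qquad\zeta_\ell\le\frac{2+1/\rho}{\kappa_\ell}.$$

*Proof:* The reported SINR of link $k$ is $\gamma/\rho$, where $\gamma=\zeta_k^2/(1+\zeta_\ell^2)$. It is at least $\phi_0$, which is the first claim.

Replace $\zeta_\ell$ by any $t\le\zeta_\ell$, and replace $\zeta_k^2$ by $\gamma(1+t^2)$. This is feasible and preserves the reported SINR of link $k$. Link $\ell$ obtains

$$\frac{A_\ell(t)^2}{\rho\gamma(\nu+t^2)},\qquad\nu=1+\frac1\gamma\le2+\frac1\rho.$$

By Pareto optimality, $\zeta_\ell$ cannot exceed the unique maximizer (5) of this expression. ∎

**Theorem 4.** *Every core rule has incentive ratio at least $16/13-o(1)$ as $\rho\to\infty$.*

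*Proof:* By (4) and the Cauchy-Schwarz inequality, every outcome satisfies

$$\phi_1\phi_2=\prod_{k=1}^2\frac{A_k(\zeta_k)^2}{\rho(1+\zeta_k^2)},\qquad\frac{A_k(\zeta)^2}{1+\zeta^2}\le\frac{(\zeta+\kappa_k)^2}{1+\zeta^2}\le1+\kappa_k^2.\tag{13}$$

Let $\kappa_1^2=\kappa_2^2=12$. Under true reports, one of the links, say link 1, has $\rho\phi_1\le13$.

Let this link report $\lambda_1=1$, and put $j=\sqrt{1+\zeta_2^2}$ for the resulting outcome. Lemma 2 gives $j^2\le4/3+o(1)$ and $\zeta_1\ge j-o(1)$. Since the true function $A_1$ is increasing,

$$\sqrt{\rho\phi_1'}=\frac{A_1(\zeta_1)}j\ge1+\frac{\sqrt{12}}j-o(1)\ge4-o(1).\qquad∎$$

The Walrasian equilibrium is thus within a factor of $1.27$ of the best worst-case ratio that a core rule can have. The two bargaining solutions behave very differently.

**Theorem 5.** *On the reference channel (6), the report $\lambda=1$ gains a factor $\Omega(\sqrt\rho)$ for link 1 under the NBS, and a factor $\Omega(\sqrt\rho)$ for link 2 under the KS solution.*

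*Proof:* See Appendix C. ∎

## V. Discussion and Illustrations

Table I collects the results.

**Table I.** Worst-case SINR gain of one link with fixed and enforced rights. The Walrasian entries assume admissible prices.

| Solution | Links | Incentive ratio |
|---|---|---|
| Walrasian equilibrium | 2 | exactly $25/16$ (1.94 dB) |
| Walrasian equilibrium | 3 | at least $(31/21)^2$ (3.38 dB) |
| Walrasian equilibrium | any number | at most $4$ (6.02 dB) |
| Any core rule | 2 | at least $16/13$ (0.90 dB) |
| NBS and KS solution | 2 | $\Omega(\sqrt\rho)$ |

### A. Role of the Price Range

Without admissibility, false demands can produce unbounded gains. On the reference channel, take $p_1'=1$ and $p_2'=(\rho+\sqrt\rho)/(1+\rho)$. The price ratio exceeds the admissible range only by a relative amount of order $\rho^{-1/2}$.

At these prices $\mu_2'=\sqrt\rho$, so (5) gives $\zeta_2\le\sqrt2$. By (2), the market clears if link 1 demands a suitable limit $x_{12}'=(1+o(1))\sqrt\rho$. Then $\rho\phi_1'\ge(1+o(1))\sqrt\rho/3$, whereas $\rho\phi_1\to4$ in equilibrium. An arbitrator that simply follows the excess demand, without the range of [1], can therefore be exploited.

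### B. Role of the Fixed Rights

Manipulation through endowments is a separate problem [13], and our bounds do not cover it. Keep link 2 as in (6), and let $\|\mathbf h_{12}\|^2=2\rho$ and $\lambda_1\to0$, so that $e_{12}\to0$. Condition (3) with MRT gives $\phi_2\ge1/(1+e_{12})$. This forces $\zeta_2^2\to\rho$, and hence $\limsup\phi_1\le1/(1+\rho)$.

Suppose that link 1 can instead claim $\lambda_1=1/2$ and be credited with the right $e_{12}=\rho$. As in the proof of Theorem 2, $\zeta_2\to0$ for $\rho\to\infty$. Link 1 then reaches an SINR close to one by zero forcing, a gain of order $\rho$. The rights must therefore be set by a regulator or by a measurement that the links cannot distort.

### C. Difficulties with More Than Two Links

We have not determined $R_K$ for $K\ge3$, and we do not claim that four is the best constant. For the same values of $K$, Nash rights may exclude some Pareto optimal beamforming vectors. Theorem 1 holds for arbitrary rights, including $e_{k\ell}=\|\mathbf h_{k\ell}\|^2$, which exclude none. With these rights, however, domination of the Nash equilibrium is no longer guaranteed. Finally, Theorem 1 limits the gains of manipulators, but not the loss of efficiency when many links misreport.

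## VI. Conclusions

We studied the MISO exchange economy with links that may report falsely. With fixed and enforced rights and admissible prices, a link gains at most a factor of four in SINR, for any number of links. For two links, the exact worst case is 25/16, while no core rule can go below 16/13 and the Nash bargaining and Kalai-Smorodinsky solutions have no finite bound. This gives a reason to prefer the Walrasian equilibrium when the channel information of the links cannot be verified.

## Appendix A: Proof of Proposition 1

Write $\boldsymbol\mu=(\mathbf I-\mathbf B)\mathbf D\mathbf p$, where $\mathbf D=\operatorname{diag}(E_k)$, $B_{kk}=0$ and $B_{k\ell}=e_{k\ell}/E_\ell$. The matrix $\mathbf B$ is irreducible with column sums below one, so $(\mathbf I-\mathbf B)^{-1}$ is entrywise positive. Each $\boldsymbol\mu$ in the unit simplex therefore determines prices $\mathbf p>0$ with $\sum_k\sigma_k^2p_k=1$.

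Given such a $\boldsymbol\mu$ and limits $x_{k\ell}\in[0,e_{k\ell}]$, let $\mathbf w_k$ maximize

$$2p_kJ_k\ln(\mathbf h_{kk}^H\mathbf w)-\sum_\ell p_\ell|\mathbf h_{k\ell}^H\mathbf w|^2$$

over the vectors in $\mathcal W_k$ for which $\mathbf h_{kk}^H\mathbf w$ is real and positive. The objective is strictly concave in the received amplitudes, so $\tilde x_{k\ell}=|\mathbf h_{k\ell}^H\mathbf w_k|^2$ is unique. It is continuous in $(\boldsymbol\mu,\mathbf x)$ by the maximum theorem, applied to the exponential of the objective.

Put $\tilde\mu_k=p_kJ_k-\sum_\ell p_\ell\tilde x_{k\ell}$. Differentiating along a segment as in Lemma 1 gives (7) with $\tilde\mu_k$ in place of $\mu_k$. The choice $\mathbf v=\mathbf 0$ shows that $\tilde\mu_k\ge0$. By Brouwer's theorem, the map

$$(\boldsymbol\mu,\mathbf x)\mapsto\Big(\frac{\boldsymbol\mu+\tilde{\boldsymbol\mu}}{1+\sum_k\tilde\mu_k},\ \tilde{\mathbf x}\Big)$$

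has a fixed point. There, $\tilde{\mathbf x}=\mathbf x$, so $\sum_k\tilde\mu_k=\sum_k\sigma_k^2p_k=1$ and $\tilde{\boldsymbol\mu}=\boldsymbol\mu$. Hence (2) and (7) hold. Applying the Cauchy-Schwarz inequality to the right side of (7) gives (3). ∎

## Appendix B: Proof of Theorem 3

Fix a small $\beta>0$, and let $L$ be large. Take $\sigma_1^2=\sigma_3^2=\beta$, $\sigma_2^2=8/9-2\beta$, $\mathbf h_{13}=\mathbf h_{31}=\mathbf 0$, and

$$\mathbf h_{22}=(1,\,2\beta/L)^T,\qquad\mathbf h_{21}=(-\beta L,\,2)^T,\qquad\mathbf h_{23}=(L,\,0)^T.$$

The Nash rights $e_{21}$ and $e_{23}$ tend to infinity with $L$. Transmitters 1 and 3 disturb only receiver 2, and we choose their channels so that $e_{12}=e_{21}$ and $e_{32}=e_{23}$. Link 3 has $\lambda_3=1$. Link 1 has $\kappa_1=8/3$ and reports either $\hat\kappa=8/3$ or $\hat\kappa=\beta$.

*Prices.* Take any equilibrium of the reports, normalized by $\sum_k\mu_k=\sum_k\sigma_k^2p_k=8/9$. For $k=1,3$, we have $\mu_k=\beta p_k+(p_k-p_2)e_{2k}$. The $\mu_k$ and $p_k$ are bounded, so all prices tend to one as $L\to\infty$.

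*Link 2.* Write $\mathbf w_2=(u/L,\,y)^T$. The signal amplitude is $(u+2\beta y)/L$. The interference amplitudes at receivers 3 and 1 are $u$ and $2y-\beta u$.

Ignore the rights for the moment. The optimal direction in (3) then maximizes a generalized Rayleigh quotient. It is $(u,y)^T\propto\mathbf Q^{-1}(1,2\beta)^T$, with the positive definite matrix

$$\mathbf Q=\begin{pmatrix}p_3+\beta^2p_1+\mu_2/L^2&-2\beta p_1\\-2\beta p_1&4p_1+\mu_2\end{pmatrix}.$$

Full power is required if $\mu_2>0$. It follows that

$$\frac uy=\frac{4+\mu_2+4\beta^2}{2\beta(2+\beta^2)}+o(1),\qquad\sqrt{x_{21}}=|y|\,\frac{4-\mu_2}{4+2\beta^2}+o(1).\tag{14}$$

Both interference powers are bounded in $L$. The rights are therefore not binding for large $L$, and (14) describes the equilibrium.

*Link 3.* By (2), $J_2$ is bounded in $L$. If $\mu_3$ were positive, link 3 would choose MRT and cause the unbounded interference $e_{32}$. Hence $\mu_3=0$ and $\mu_1+\mu_2=8/9$ for large $L$.

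*Link 1.* Put $\zeta=\sqrt{x_{12}}$. By (5), $\mu_1=\hat\kappa\zeta+o(1)$. Let first $L\to\infty$ and then $\beta\to0$, along subsequences on which the bounded quantities $\mu_1$, $\zeta$ and $|y|$ converge. By (2) and (14), the limits satisfy

$$J_1=|y|^2\Big(\frac79+\frac{\mu_1}4\Big)^2=\mu_1+\zeta^2,\tag{15}$$

where $0\le\mu_1\le8/9$, and $|y|=1$ unless $\mu_1=8/9$.

Under the true report, $\zeta=3\mu_1/8$. The function

$$\Big(\frac79+\frac\mu4\Big)^2-\mu-\frac{9\mu^2}{64}$$

is strictly decreasing for $\mu\ge0$ and vanishes at $\mu=8/9$. Thus (15) forces $\mu_1=8/9$, $\zeta=1/3$ and $J_1=1$. By (4),

$$e_{12}\phi_1\to(1/3+8/3)^2=9.$$

Under the false report, $\hat\kappa=\beta\to0$ gives $\mu_1=0$. Then (15) yields $\zeta=7/9$ and $J_1=49/81$. On its true channel, link 1 achieves

$$e_{12}\phi_1'\to\frac{(7/9+8/3)^2}{49/81}=\Big(\frac{31}7\Big)^2.$$

The limits do not depend on the chosen equilibria, and their ratio is $(31/21)^2$. ∎

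## Appendix C: Proof of Theorem 5

*Nash bargaining solution.* Under true reports, joint zero forcing gives the SINR pair $(9/(4\rho),\,1/2)$. Its product of gains is $(5/8+o(1))/\rho$. At the NBS, the product is at least this large. By (13), it is also at most

$$\frac{(\zeta_1+3/2)^2}{1+\zeta_1^2}\cdot\frac{1+2/\rho}{2\rho}.$$

The first factor must therefore be at least $5/4-o(1)$. Since it tends to one as $\zeta_1\to\infty$, the value $\zeta_1$ stays bounded. Hence $\phi_1=O(1/\rho)$.

Now let link 1 report $\lambda_1=1$, and denote its reported SINR at the NBS by $\hat\phi_1$. The limits $\zeta_1^2=\sqrt\rho$ and $\zeta_2=0$ give the product $(1-O(\rho^{-1/2}))/(2\rho)$. By (13) with $\kappa_1=0$, the product at the NBS is at most

$$\hat\phi_1\phi_2\Big(1-\frac{\phi_0}{\hat\phi_1}\Big)\le\frac{1+2/\rho}{2\rho}\Big(1-\frac{\phi_0}{\hat\phi_1}\Big).$$

Thus $\phi_0/\hat\phi_1=O(\rho^{-1/2})$, so $\hat\phi_1=\Omega(\rho^{-1/2})$. Since $A_1(\zeta)\ge\zeta$, the true SINR satisfies $\phi_1'\ge\hat\phi_1$. The gain is $\Omega(\sqrt\rho)$.

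*Kalai-Smorodinsky solution.* Under true reports and for $\rho\ge2$, the limits $\zeta_1^2=\rho/4$ and $\zeta_2=0$ give $\phi_1\ge1/4$ and $\phi_2\ge\phi_0$. The largest SINR of link 1 in the core is therefore at least $1/4$, while that of link 2 is at most one. At the KS solution,

$$\phi_2-\phi_0\le(4+o(1))(\phi_1-\phi_0),$$

and so $\phi_2=O(\phi_1)$. By (13), $\phi_1\phi_2=O(1/\rho)$. Hence $\phi_2=O(\rho^{-1/2})$.

If link 2 reports $\lambda_2=1$, Lemma 2 gives $\zeta_1\le2$. Zero forcing on its true channel then yields $\phi_2'\ge1/10$. The gain is again $\Omega(\sqrt\rho)$. ∎
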